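# Optimal Filtering in the Compressed Domain: PCA Is Unbeatable on Gaussian Data, and Adaptivity Is Worth a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact similarity search keeps a short representation of each object and uses a lower bound on the distance to discard most of the database. Many nonlinear and adaptive representations have been proposed for this purpose. How much they can gain over principal components (PCA) has been studied mainly by experiment.

We settle this question for Gaussian data with arbitrary covariance and for all *stable* lower bounds, a class that contains every lower bound given by a metric on the compressed objects. No continuous representation by $k$ real numbers prunes more than $k$ principal components, at any search radius. If each object may also store unlimited discrete information, such as the positions of its own coefficients, then no representation prunes more than $2k$ principal components. The factor two is optimal, and it is reached by a representation built from the highest-energy coefficients. In mean square, adaptivity gains less than 24%.

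The proofs reduce pruning to an inequality for the set where a continuous map identifies antipodal points. They make no assumption on the transform or on the metric of the compressed domain.

## 1 Introduction

Large collections of sequences are rarely searched in raw form. A small summary of each object is kept in memory, and a lower bound computed from it decides whether the object must be read from disk. The summary therefore determines the cost of the search.

The classical summary keeps the same few coefficients of every object. Vlachos, Freris and Kyrillidis [1] let each object keep its own highest-energy coefficients, and computed the tightest distance bounds that this information allows. In their experiments PCA was more accurate on dense data, while the adaptive representation could overtake it on sparse data.

Their work optimizes the bound for a given representation. It leaves open the optimization of the representation itself: *if objects may be compressed by any nonlinear rule, each with its own coefficient set, how much more can be pruned than with PCA?*

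We answer this for Gaussian data, which include Gaussian random walks and stationary Gaussian processes. The bound is required to be *stable*: moving an object by $\delta$ may change it by at most $\delta$. Our **contributions** are the following.

- Among all continuous representations by $k$ real numbers and all stable bounds, PCA minimizes the expected number of retrieved objects. This holds exactly, for every covariance, every $k$ and every radius (Theorem 2.1).
- With $k$ real numbers and arbitrary discrete side information, no representation beats PCA with $2k$ components (Theorem 2.2). The mean square of its bound is at most $\pi^2/8$ times that of $k$ components (Theorem 3).
- The number $2k$ cannot be replaced by $2k-1$, for any covariance of rank at least $2k$ (Theorem 4).
- Stability cannot be dropped. Without it, two real numbers give almost exact distances (Proposition 1).

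## 2 Related Work

Filtering with a contractive feature map goes back to [2, 3]. Later proposals include adaptive piecewise-constant approximation [4], nonlinear contractive embeddings [5], a separate PCA for each cluster [6], and high-energy coefficients [1]. A broad experimental comparison found little difference in tightness among the main time-series representations [7]. That PCA is the best *orthogonal projection* for Gaussian data is a standard consequence of eigenvalue interlacing.

For reconstruction, Mallat and Zeitouni [8] conjectured that the principal basis is the best one in which to keep the largest coefficients; see [9, 10] for progress. That problem compares orthonormal bases. Ours compares all continuous encoders, and concerns distances between pairs.

The closest work in purpose is that of Lui, Ding, Huang and McCann [11]. They use quantitative topology to bound the retrieval precision of Lipschitz maps between Euclidean spaces. We know of no earlier result that identifies an optimal nonlinear filter or determines the value of adaptivity.

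Our main tool descends from Gromov's waist inequality [12], and we use his method of partitioning space into flat convex cells; see also [13]. Akopyan and Karasev [14] proved the waist inequality for arbitrary Gaussian measures by means of Caffarelli's theorem. They also treated odd maps for rotation-invariant measures. Their Theorem 4.2 gives our Theorem 1 for white data and target $\mathbb R^m$, and we borrow their symmetric partitions and test map. Manifold targets were treated, for the sphere, in [15]. A doubling of dimension also occurs in the Borsuk–Ulam theorem for polyhedral targets [16].

The new elements here are the reduction of pruning to antipodal coincidences, the coincidence inequality for general covariances and targets, and the matching adaptive filters.

## 3 Searching Data Using Lower Bounds

A database holds $V$ sequences in $\mathbb R^N$. A range query asks for those within Euclidean distance $r$ of a sequence $q$.

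**Definition 1.** A *filter* consists of a continuous map $F:\mathbb R^N\to\mathcal S$ and a Borel function of the form $LB(x,q)=\ell(F(x),q)$ such that
$$0\le LB(x,q)\le\|x-q\|\qquad\text{for all }x,q.$$
It is *plain of size $k$* if $\mathcal S$ is $\mathbb R^k$ or another smooth $k$-dimensional manifold without boundary. It is *adaptive of size $k$* if $\mathcal S$ is a metric space of covering dimension at most $k$.

The query may be compressed or left uncompressed. A metric space that is a countable union of $k$-dimensional cubes has dimension at most $k$ [17]. Adaptive filters therefore allow $k$ real numbers together with a label from any countable set. The vectors with at most $k$ nonzero entries are the basic example.

**Definition 2.** A filter is *stable* if $|LB(x,q)-LB(x',q)|\le\|x-x'\|$ for all $x,x',q$.

If $LB(x,q)=\delta(F(x),F(q))$ for a metric or pseudometric $\delta$, stability follows from the triangle inequality. This covers Fourier and wavelet truncation, PCA with a residual norm, distances to pivots, and every contractive learned embedding, whatever metric is used on the codes.

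An object $x$ must be retrieved whenever $LB(x,q)\le r$. If the objects are distributed as $X$ and the query as an independent $Q$, the expected number of retrievals is
$$V\cdot\Pr\{LB(X,Q)\le r\}. \tag{1}$$
We minimize (1). The filter may depend on the distribution, on $r$, and on any randomness independent of $(X,Q)$, such as a separate training set.

## 4 Notation

Unless stated otherwise, $X$ and $Q$ are independent with law $\mathcal N(\mu,\Sigma)$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>N$. The variables $g_i$ are independent standard Gaussians, and $u_+=\max(u,0)$. We write $P_E$ for the orthogonal projection onto a subspace $E$. Throughout, $k\ge1$.

The PCA filter is $LB(x,q)=\|P_E(x-q)\|$, where $E$ is spanned by $k$ leading eigenvectors. Its retrieval probability is
$$p_k(r):=\Pr\Big\{2\sum_{i\le k}\lambda_ig_i^2\le r^2\Big\}. \tag{2}$$
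If $\lambda_k>0$, then $p_k(r)$ has order $r^k$ as $r\to0$.

## 5 Motivation

A count of real numbers is meaningful only under some regularity, because a real number can hide arbitrarily many digits. Continuity of the encoder is not enough.

**Proposition 1.** For every $\varepsilon>0$ there is a plain filter of size 2 with $LB(x,q)\ge\|x-q\|-\varepsilon$ for Lebesgue-almost all $(x,q)$.

*Proof.* Tile $\mathbb R^N$ by cubes $S$ of diameter $\varepsilon/2$, and give them distinct angles $\alpha_S\in[0,2\pi)$. For $x\in S$ put $F(x)=\operatorname{dist}(x,\partial S)\,e^{i\alpha_S}\in\mathbb C$. This map is continuous, and a nonzero value identifies the cube. Let $LB$ be the distance between the two cubes when $F(x)$ and $F(q)$ are nonzero, and $0$ otherwise. ∎

Stability excludes such decoding. It also excludes the double-waterfilling bound of [1] in its literal form, since that bound can jump when two coefficients exchange rank. Section 8.2 gives a stable filter computed from the same kind of information.

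One might try to bound (1) directly by the waist inequality. For $F:\mathbb R^N\to\mathbb R^k$, it provides *one* fiber whose $r$-neighborhood has probability at least of order $r^k$. Requiring both $X$ and $Q$ to lie near that fiber gives only $r^{2k}$. Averaging over fibers does not help, because most fibers can be tiny, as in Proposition 1 and in [18]. We must work with pairs from the start.

## 6 Reduction to a Coincidence Problem

For a continuous map $f$ on $\mathbb R^N$, define its *coincidence set*
$$C_f=\{z:\ f(z)=f(-z)\}.$$
This set is closed and symmetric, and it contains the origin.

**Lemma 1.** For a stable filter, put $\rho(x,y)=\sup_q|LB(x,q)-LB(y,q)|$.

1. The function $\rho$ is a pseudometric with $LB(x,y)\le\rho(x,y)\le\|x-y\|$. It vanishes when $F(x)=F(y)$.
2. For $a\in\mathbb R^N$ and $f(z)=F(a+z)$, we have $LB(a+z,a-z)\le2\operatorname{dist}(z,C_f)$.

*Proof.* Taking $q=y$ and using $LB(y,y)=0$ gives $LB\le\rho$. The rest of part 1 is immediate. If $z'\in C_f$, then $\rho(a+z',a-z')=0$, so
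$$LB(a+z,a-z)\le\rho(a+z,a+z')+\rho(a-z',a-z)\le2\|z-z'\|.\qquad∎$$

The midpoint and the difference of a Gaussian pair are independent. It therefore suffices to show that a centered Gaussian vector is close to every coincidence set.

**Theorem 1 (Coincidence inequality).** Let $Z\sim\mathcal N(0,\Gamma)$, where $\Gamma$ has eigenvalues $\tau_1\ge\tau_2\ge\cdots$, padded with zeros. Let $f:\mathbb R^N\to\mathcal S$ be continuous and let $m\ge1$. Suppose that either

1. $\mathcal S$ is a smooth $m$-dimensional manifold without boundary, or
2. $\mathcal S$ is a metric space of covering dimension at most $k$, and $m=2k$.

Then for all $t\ge0$,
$$\Pr\{\operatorname{dist}(Z,C_f)\le t\}\ \ge\ \Pr\Big\{\sum_{i\le m}\tau_ig_i^2\le t^2\Big\}. \tag{3}$$

*Proof.* See Appendices 11.1–11.4.

## 7 Exact Limits on Pruning

**Theorem 2 (Optimality of PCA).** For every $\mu$, $\Sigma$, $k$ and $r\ge0$:

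1. Every stable plain filter of size $k$ satisfies
$$\Pr\{LB(X,Q)\le r\}\ge p_k(r).$$
The PCA filter attains equality for all $r$ simultaneously.
2. Every stable adaptive filter of size $k$ satisfies
$$\Pr\{LB(X,Q)\le r\}\ge p_{2k}(r).$$

*Proof.* Put $M=(X+Q)/2$ and $Z=(X-Q)/2$. These are independent, and $Z\sim\mathcal N(0,\Sigma/2)$. Condition on $M=a$ and let $f(z)=F(a+z)$. By Lemma 1,
$$\Pr\{LB(X,Q)\le r\mid M=a\}\ge\Pr\{\operatorname{dist}(Z,C_f)\le r/2\}.$$
Apply Theorem 1 with $\tau_i=\lambda_i/2$ and $t=r/2$. The right side is at least $p_m(r)$, where $m=k$ in part 1 and $m=2k$ in part 2. Now average over $a$. ∎

Part 1 is a stochastic domination. Hence PCA maximizes $\mathbb E\,\phi(LB)$ for every nonnegative nondecreasing $\phi$. For adaptive filters, the possible gain in mean square is much smaller than part 2 suggests.

**Theorem 3 (Average tightness).** Every stable adaptive filter of size $k$ satisfies
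$$\mathbb E\,LB(X,Q)^2\le\frac{\pi^2}{8}\cdot2\sum_{i\le k}\lambda_i .$$
If $\mathcal S$ lies in a Euclidean space and $LB(x,q)=\|F(x)-F(q)\|$, the factor $\pi^2/8$ can be replaced by $1$.

*Proof.* See Appendix 11.5.

Here $2\sum_{i\le k}\lambda_i$ is the value attained by PCA, and $\pi^2/8<1.24$.

**Remark 1 (Extensions).**

1. Theorem 2 uses only that $Z$ is a centered Gaussian independent of $M$. It therefore holds for two observations of an *arbitrary* random signal, each corrupted by independent $\mathcal N(0,\Sigma)$ noise.
2. If $LB$ is $L$-Lipschitz in $x$ with $L\ge1$, then $LB/L$ is stable. Theorem 2 then holds with $r/L$ on the right side.
3. If the data and query are $T(X)$ and $T(Q)$ for a 1-Lipschitz map $T$, the inequalities of Theorems 2 and 3 remain valid. Indeed, $LB(T(x),T(q))$ defines a stable filter of the same type and size.

## 8 Filters That Attain the Factor Two

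**Theorem 4 (Sharpness).** Let $0<r\le1/2$.

1. If $\lambda_{2k}>0$, there is a stable adaptive filter of size $k$, depending on $r$, with
$$\Pr\{LB(X,Q)\le r\}\le C\,r^{2k}\log^{3k}(1/r).$$
The constant $C$ depends only on $\Sigma$ and $k$.
2. If $\mu=0$, $\Sigma=I$ and $N\ge2k$, there is a stable adaptive filter of size $k$, computed from the $k+1$ highest-energy coefficients and their positions, with
$$\Pr\{LB(X,Q)\le r\}\le C_k\,r^{2k}\log^kN+k^2/N.$$

For small $r$, the first bound is below $p_{2k-1}(r)$. So is the second when $N=\lceil r^{-2k}\rceil$. Both then match Theorem 2.2 up to logarithmic factors.

### 8.1 A quadtree filter

Center the data and group the first $2k$ principal coordinates into $k$ independent planar Gaussian vectors. We encode each by one label and one number.

Let $J=\lceil\log_2(1/r)\rceil$. For every open dyadic square $S$ of side $2^{-j}$, with $0\le j\le J$, put
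$$u_S(x)=\min\big\{2r,\ (\operatorname{dist}(x,S^c)-2jr)_+\big\}.$$
Each $u_S$ is 1-Lipschitz. If $u_S(x)>0$, then $u_{S'}(x)=2r$ for every ancestor $S'$ of $S$. The vector $(u_S(x))_S$ is thus determined by its smallest active square and the value there. It lies in a countable union of segments of $\ell_\infty$.

Let $F$ concatenate these vectors over the $k$ planes, and set $LB(x,q)=\|F(x)-F(q)\|_\infty$. This is a stable adaptive filter of size $k$.

*Proof of Theorem 4.1.* Work in one plane. Let $w_U$ be the supremum of the density on the unit grid square $U$. Both $\sum_Uw_U$ and $\sum_Uw_U^2$ are finite. Suppose that $|u_S(x)-u_S(q)|\le r$ for all $S$. Outside a null set, there are two cases.

In the first case, $x$ and $q$ share a square of level $J$. This has probability at most $4^{-J}\sum_Uw_U^2=O(r^2)$.

Otherwise, let $j$ be the first level at which their squares differ. If $S$ is the square of $x$ at that level, then $u_S(q)=0$ and so $u_S(x)\le r$. Hence $x$ is within $(2j+1)r$ of the boundary of its square, and the same holds for $q$.

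For $j=0$, this has probability at most $(4r\sum_Uw_U)^2$. For $j\ge1$, the two points share a square of level $j-1$, and lie in a subset of it of area at most $16(2j+1)r2^{-j}$. Each unit square contains $4^{j-1}$ such squares, so the probability is at most $64(2j+1)^2r^2\sum_Uw_U^2$.

Summing over $j\le J$ gives $O(r^2\log^3(1/r))$. The $k$ planes are independent, so these probabilities multiply. ∎

### 8.2 A high-energy filter

Let $A(x)$ be the $(k+1)$-st largest of $|x_1|,\dots,|x_N|$. Define
$$F_i(x)=\tfrac12\big(|x_i|-A(x)\big)_+,\qquad LB(x,q)=\|F(x)-F(q)\|_\infty .$$
Each $F_i$ is 1-Lipschitz and at most $k$ of them are nonzero. This is again a stable adaptive filter of size $k$.

*Proof of Theorem 4.2.* The supports of $F(X)$ and $F(Q)$ are independent uniform $k$-subsets. They intersect with probability at most $k^2/N$. If they are disjoint and $LB\le r$, then $\max_i|X_i|\le A(X)+2r$, and likewise for $Q$.

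Given $A(X)=a$, the $k$ larger magnitudes are distributed as independent copies of $|g_1|$ conditioned to exceed $a$. The Gaussian hazard rate at $a\ge0$ is at most $a+1$, and the density decreases beyond $a$. So each copy is at most $a+2r$ with probability at most $2r(a+1)$. By the standard moment bound for Gaussian maxima,
$$\Pr\{\max_i|X_i|\le A(X)+2r\}\le(2r)^k\,\mathbb E(A(X)+1)^k=O_k\big(r^k\log^{k/2}N\big).$$
Since $X$ and $Q$ are independent, squaring completes the proof. ∎

This explains the factor two. With common coefficient sets, a pair survives the filter when $k$ differences are small. With disjoint sets, it survives only when all $2k$ stored values are small.

## 9 Consequences for Search in the Compressed Domain

*Stationary data.* A circulant covariance is diagonalized by the real Fourier basis. For circularly stationary Gaussian sequences, the $k$ real Fourier coefficients of largest variance therefore form an optimal stable plain filter.

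*Data with known covariance.* The mean square of the PCA bound is $2\sum_{i\le k}\lambda_i$ for every distribution with covariance $\Sigma$. Applying Theorems 2 and 3 to the Gaussian member of this class gives the following.

**Corollary 1.** Among stable plain filters of size $k$, PCA maximizes the worst-case value of $\mathbb E\,LB^2$ over all distributions with covariance $\Sigma$. This holds even if the competing filter is chosen after the distribution. Stable adaptive filters improve this value by a factor of at most $\pi^2/8$.

*Clustered data.* When different groups of objects use different directions, the optimal filter adapts to the group. The next statement justifies the per-cluster PCA of [6].

**Corollary 2.** Let $X,Q$ be independent with law $\sum_{c=1}^nw_c\,\mathcal N(\mu_c,\Sigma_c)$, and let $p_{k,c}$ be (2) for $\Sigma_c$. Every stable plain filter of size $k$ satisfies
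$$\Pr\{LB(X,Q)\le r\}\ge\sum_cw_c^2\,p_{k,c}(r).$$
For fixed weights, covariances and radius, per-cluster PCA attains this bound in the limit $\Delta:=\min_{c\ne c'}\|\mu_c-\mu_{c'}\|\to\infty$.

*Proof.* For the inequality, condition on both points coming from cluster $c$ and use Theorem 2.1.

For attainment, define $F$ on the ball of radius $\sqrt\Delta$ about $\mu_c$ as the first $k$ principal coordinates of $x-\mu_c$ for $\Sigma_c$, translated by $3c\sqrt\Delta\,e_1$. Images of points from different balls are between $\sqrt\Delta$ and $(3n+2)\sqrt\Delta$ apart. The points themselves are at least $\Delta-2\sqrt\Delta$ apart.

For large $\Delta$, the map is thus 1-Lipschitz, and Kirszbraun's theorem extends it to $\mathbb R^N$. Take $LB(x,q)=\|F(x)-F(q)\|$. Pairs from different balls are pruned, and each point lies in its cluster's ball with probability tending to one. ∎

## 10 Conclusion

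For Gaussian data and stable bounds, nonlinearity alone gives no advantage over PCA. Object-specific coefficient sets do give one, worth at most a doubling of the number of components, and this limit is reached at small radii. Any larger gain must come from non-Gaussian structure, such as the sparsity exploited in [1], or from an unstable bound.

We have treated range queries. Nearest-neighbor queries, whose radius depends on the data, remain to be analyzed. We also do not know whether the factor $\pi^2/8$ in Theorem 3 can always be replaced by $1$.

## 11 Appendix

We use the following standard results.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa). A real log-concave random variable satisfies $\mathbb E\xi^2\le\kappa(\mathbb E|\xi|)^2$ for a universal constant $\kappa$ [19].
- **(F2)** If a probability measure has a log-concave density with respect to a nondegenerate Gaussian measure, it is the image of that Gaussian measure under a 1-Lipschitz map ([20]; see also [14]).
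- **(F3)** Consider a map from a closed manifold into a manifold, and a submanifold of complementary dimension that is closed as a subset. Their intersection number modulo 2 is a homotopy invariant of the map. For a transverse map it is the parity of the number of preimages, and it is zero if the map misses the submanifold [21].
- **(F4)** For every $\varepsilon>0$, a compact metric space of dimension at most $k$ maps continuously to a finite simplicial complex of dimension at most $k$, with fibers of diameter less than $\varepsilon$ (Alexandroff). A continuous map from a $(k+1)$-cube to a metric space of dimension at most $k$ identifies two points of opposite faces (Lebesgue's covering theorem) [17].

In proving Theorem 1 we may restrict $f$ to the range of $\Gamma$, and so assume that $\Gamma$ is invertible. If $N\le m$, then (3) follows from $0\in C_f$. We therefore assume $N>m$.

### 11.1 Symmetric partitions into flat cells

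Fix $(m+1)$-dimensional subspaces $L_0,\dots,L_d$. A *configuration* $\theta$ consists of a unit vector $\theta_*\in L_0$, and a unit vector $\theta_w\in L_{|w|+1}$ for every word $w$ over $\{+,-\}$ of length less than $d$. With $n=2^d$, the configurations form a product $\Theta$ of $n$ spheres of dimension $m$.

A configuration defines open convex cells by
$$K_\emptyset=\{z:\langle\theta_*,z\rangle>0\},\qquad K_{w\pm}=\{z\in K_w:\ \pm(\langle\theta_w,z\rangle-a_w)>0\}.$$
Here $a_w$ is the median of $\langle\theta_w,Z\rangle$ given $Z\in K_w$. It is unique because $K_w$ is open and convex. The *final cells* $\pm K_w$, $|w|=d$, have equal probability and partition $\mathbb R^N$ up to a null set. By induction and uniqueness of the medians, their indicators depend continuously on $\theta$ in the Gaussian $L^1$ norm.

For a cell $K$, let $\eta(K)$ be the sum of all but the $m$ largest eigenvalues of $\operatorname{Cov}(Z\mid Z\in K)$.

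**Lemma 2.** For every $\eta>0$ one can choose $d$ and $L_0,\dots,L_d$ so that, for every configuration, the average of $\eta(K)$ over the final cells is at most $\eta$.

*Proof.* Let $\mathcal F_j$ be generated by the symmetric partition just before the cuts with normals in $L_j$. Thus $\mathcal F_0$ is trivial, and $\mathcal F_{d+1}$ is generated by the final cells. Put
$$b_j=\mathbb E[Z\mid\mathcal F_j],\qquad B_j=\operatorname{Cov}(Z\mid\mathcal F_j),\qquad B=B_{d+1}.$$
Let $v_j\in L_j$ be the normal that cuts the $\mathcal F_j$-cell containing $Z$. Every cut is at a median; for the first cut this holds by symmetry.

Within a cell, let $\xi$ be $\langle v_j,Z\rangle$ minus its median. The means of $\xi$ on the two halves differ from its mean on the cell by $\pm\mathbb E[|\xi|\mid\mathcal F_j]$. Since $\xi$ is conditionally log-concave, (F1) gives
$$v_j^{\mathsf T}B_jv_j\le\kappa\,\mathbb E\big[\|b_{j+1}-b_j\|^2\mid\mathcal F_j\big].$$
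The increments of $b_j$ are orthogonal, and $\mathbb E[B\mid\mathcal F_j]\preceq B_j$. Therefore
$$\sum_{j=0}^d\mathbb E\,v_j^{\mathsf T}Bv_j\le\kappa\operatorname{tr}\Gamma. \tag{A-1}$$

By compactness, there is a finite family of $(m+1)$-dimensional subspaces such that every $(m+1)$-dimensional $U$ satisfies $\|P_U-P_L\|<1/\sqrt2$ for some member $L$. Let $L_0,\dots,L_d$ list each member $R$ times.

Take $U$ to be spanned by $m+1$ leading eigenvectors of $B$. Then at least $R$ indices $j$ satisfy
$$v_j^{\mathsf T}Bv_j\ge\lambda_{m+1}(B)\,\|P_Uv_j\|^2\ge\lambda_{m+1}(B)/2.$$
By (A-1), the average of $\eta(K)$ is at most $2\kappa N\operatorname{tr}\Gamma/R$. Choose $R$ large. ∎

### 11.2 Centers of the cells

Fix $t\ge0$ and $\beta>0$, and write $\omega(t)$ for the right side of (3). For $u\ge0$, define the decreasing function
$$h(u)=\exp\big(-\beta(u-t)_+-u^2/\beta\big).$$
For a cell $K$, put $H_K(c)=\mathbb E[h(\|Z-c\|)\mid Z\in K]$.

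The quadratic form $\frac12z^{\mathsf T}\Gamma^{-1}z+\|z-c\|^2/\beta$ is positive definite in $(z,c)$. By (F1), $e^{\varepsilon\|c\|^2}H_K(c)$ is therefore log-concave for some $\varepsilon>0$. So $H_K$ has a unique maximizer, which we call the *center* $c(K)$.

By symmetry, $c(-K)=-c(K)$. Centers also depend continuously on the configuration. Indeed, $L^1$ convergence of the indicators gives uniform convergence of the functions $H_K$, which are continuous and vanish at infinity.

**Lemma 3.** For every cell $K$ and every $\delta>0$,
$$H_K(c(K))\ge h(t+\delta)\big(\omega(t)-\eta(K)/\delta^2\big).$$

*Proof.* Let $E$ be spanned by $m$ leading eigenvectors of $\operatorname{Cov}(Z\mid Z\in K)$. Write $Z=AP_EZ+W$, with $A$ linear and $W$ a Gaussian vector independent of $P_EZ$.

Relative to the law of $P_EZ$, its conditional law given $Z\in K$ has density proportional to $u\mapsto\Pr\{Au+W\in K\}$. This function is log-concave by (F1). Let $T:E\to E$ be the 1-Lipschitz map provided by (F2). Then
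$$\Pr\{\|P_EZ-T(0)\|\le t\mid Z\in K\}\ge\Pr\{\|P_EZ\|\le t\}\ge\omega(t).$$
The last step is eigenvalue interlacing.

Put $c'=T(0)+P_{E^\perp}\mathbb E[Z\mid Z\in K]$. By Markov's inequality, $\|P_{E^\perp}(Z-c')\|>\delta$ has conditional probability at most $\eta(K)/\delta^2$. Hence $\|Z-c'\|\le t+\delta$ with conditional probability at least $\omega(t)-\eta(K)/\delta^2$. Finally, $H_K(c(K))\ge H_K(c')$. ∎

### 11.3 Proof of Theorem 1 for manifolds

**Lemma 4.** Let $\mathcal S$ be a smooth $m$-manifold without boundary. For any $L_0,\dots,L_d$, some configuration has the centers of all final cells in $C_f$.

*Proof.* Write $c_w=c(K_w)$ for $|w|=d$. Since $C_f$ is symmetric, it suffices to place these $n$ points in it.

*Symmetries.* The *flip* at a word $u$ negates $\theta_u$ and exchanges $\theta_{u+v}$ with $\theta_{u-v}$ for all words $v$. It exchanges the cells $K_{u+v}$ and $K_{u-v}$. The flips generate the automorphism group of the binary tree, which has order $2^{n-1}$. Negating all the normals commutes with the flips and sends each $K_w$ to $-K_w$. Together these operations form a group $G$ of order $2^n$.

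The action on $\Theta$ is free. An element involving the global negation changes $\theta_*$. Any other nontrivial element negates $\theta_u$ at a shortest word $u$ whose children it exchanges.

Let $G$ act on $\mathcal E=(\mathcal S\times\mathcal S)^n$, with factors indexed by the words of length $d$. Flips permute the factors, and the negation exchanges the two entries of every factor. The product $D$ of the $n$ diagonals is an invariant submanifold, closed in $\mathcal E$, of codimension $mn=\dim\Theta$. We must show that the equivariant map
$$\Psi(\theta)=\big(f(c_w),f(-c_w)\big)_w$$
meets $D$.

An equivariant map $\Theta\to\mathcal E$ defines a section $\Theta/G\to(\Theta\times\mathcal E)/G$. By (F3), the intersection number of this section with $(\Theta\times D)/G$ is invariant under equivariant homotopies. Replacing $c_w$ by $sc_w$, $0\le s\le1$, joins $\Psi$ to the constant map with all entries equal to $f(0)$.

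*A test map.* Choose surjective linear maps $A_j:L_j\to\mathbb R^m$. Choose also a diffeomorphism $\chi$ from $\mathbb R^m$ onto a neighborhood of $f(0)$, with $\chi(0)=f(0)$. For $w=w_1\cdots w_d$ put
$$y_w=A_0\theta_*+\sum_{j=1}^dw_j\,A_j\theta_{w_1\cdots w_{j-1}},\qquad\Psi'(\theta)=\big(\chi(y_w),\chi(-y_w)\big)_w .$$
The vectors $y_w$ transform under $G$ exactly as the centers do. So $\Psi'$ is equivariant, and scaling the $y_w$ joins it to the same constant map.

Now $\Psi'(\theta)\in D$ exactly when all $y_w$ vanish. The linear map from the $n$ vectors $A_0\theta_*$, $A_{|u|+1}\theta_u$ to $(y_w)$ is an expansion in the Haar basis, so it is invertible. Thus every normal must be one of the two unit vectors in the kernel of its map $A_j$. This gives $2^n$ configurations, which form a single orbit.

At these points each $A_j$ restricts to a local diffeomorphism of its sphere, so the intersection is transverse. The intersection number of $\Psi'$ is therefore $1$, and so is that of $\Psi$. ∎

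Choose the subspaces by Lemma 2 and the configuration by Lemma 4. On a final cell $K$ we have $\operatorname{dist}(Z,C_f)\le\|Z-c(K)\|$. Averaging Lemma 3 over the cells gives
$$\mathbb E\,h(\operatorname{dist}(Z,C_f))\ge h(t+\delta)\big(\omega(t)-\eta/\delta^2\big).$$
Let $\eta\to0$ and then $\delta\to0$. The right side becomes $e^{-t^2/\beta}\omega(t)$. As $\beta\to\infty$, the function $h$ tends boundedly to the indicator of $[0,t]$. This proves (3) in case 1. ∎

### 11.4 Proof of Theorem 1 for spaces of dimension $k$

The next lemma is classical. We recall the argument, known for $k=2$ as Norman's trick.

**Lemma 5.** A finite simplicial complex of dimension at most $k$ has a continuous injection into a smooth $2k$-manifold without boundary.

*Proof.* Place the vertices generically in $\mathbb R^{2k}$ and extend linearly. Injectivity fails only at finitely many points. At each of them, the interiors of exactly two $k$-simplices cross transversally.

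Near such a point, choose coordinates in which the two sheets are $\mathbb R^k\times0$ and $0\times\mathbb R^k$. In $S^k\times S^k$, the spheres $S^k\times\{a\}$ and $\{a\}\times S^k$ cross in the same way at their only common point. Remove a small coordinate ball around each of the two crossings, and glue the boundaries by the identity in these coordinates.

The boundaries of the two discs removed from the complex now bound disjoint discs, namely what remains of the two spheres. Redefine the map using these discs, and repeat at every crossing. ∎

For each integer $j\ge1$, compose the following maps:

- the radial retraction of $\mathbb R^N$ onto the ball of radius $j$;
- the map $f$;
- a map from the resulting compact image to a complex, given by (F4) with $\varepsilon=1/j$;
- the injection of Lemma 5.

The result is a map $f_j$ into a $2k$-manifold. If $z\in C_{f_j}$ and $\|z\|\le j$, then $f(z)$ and $f(-z)$ are less than $1/j$ apart in $\mathcal S$.

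Suppose that $\operatorname{dist}(z,C_{f_j})\le t$ for infinitely many $j$. A subsequence of nearest points converges to some $z'$ with $\|z-z'\|\le t$, and $z'\in C_f$ by continuity. Fatou's lemma and case 1 now give
$$\Pr\{\operatorname{dist}(Z,C_f)\le t\}\ge\limsup_j\Pr\{\operatorname{dist}(Z,C_{f_j})\le t\}\ge\omega(t).\qquad∎$$

### 11.5 Proof of Theorem 3

Restrict to the affine support of the data, so that we may take $\mu=0$ and $\Sigma$ invertible. Let $\rho$ be the pseudometric of Lemma 1. Kirchheim's theorem [22] gives, for almost every $x$, a seminorm $s_x\le\|\cdot\|$ such that
$$\rho(y,y')=s_x(y-y')+o(\|y-x\|+\|y'-x\|).$$

The kernel of $s_x$ has codimension at most $k$. Otherwise $s_x$ is a norm on some $(k+1)$-dimensional subspace. On a small cube about $x$ in that subspace, points of opposite faces would be at positive $\rho$-distance. They would then have different images under $F$, contrary to (F4).

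It follows that $s_x(v)\le\|P_Ev\|$, where $E=(\ker s_x)^\perp$ has dimension at most $k$. For $W\sim\mathcal N(0,\Sigma)$,
$$\mathbb E\,s_x(W)^2\le\operatorname{tr}(P_E\Sigma)\le\sum_{i\le k}\lambda_i. \tag{A-2}$$

We now use the Maurey–Pisier rotation [23]. Put $X_\alpha=X\cos\alpha+Q\sin\alpha$. For each $\alpha$, the vectors $X_\alpha$ and $\dot X_\alpha$ are independent with law $\mathcal N(0,\Sigma)$. By Fubini's theorem, almost surely $s_{X_\alpha}$ exists for almost every $\alpha$. The Lipschitz function $\alpha\mapsto\rho(X,X_\alpha)$ then has derivative at most $s_{X_\alpha}(\dot X_\alpha)$ almost everywhere. By the Cauchy–Schwarz inequality and (A-2),
$$\mathbb E\,LB(X,Q)^2\le\mathbb E\,\rho(X,Q)^2\le\frac\pi2\int_0^{\pi/2}\mathbb E\,s_{X_\alpha}(\dot X_\alpha)^2\,d\alpha\le\frac{\pi^2}4\sum_{i\le k}\lambda_i .$$

In the Euclidean case, $F$ is 1-Lipschitz, $\rho=LB$, and $s_x(v)=\|DF(x)v\|$ almost everywhere. Take $W$ independent of $X$. The Gaussian Poincaré inequality and (A-2) give
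$$\mathbb E\,LB(X,Q)^2=2\,\mathbb E\|F(X)-\mathbb EF(X)\|^2\le2\,\mathbb E\|DF(X)W\|^2\le2\sum_{i\le k}\lambda_i.\qquad∎$$
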